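# Order-Optimal Measure Concentration for Randomly Modulated OFDM Sub-Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An OFDM sub-channel observes a $k$-sparse vector through the same $m$ random rows of the $n$-point DFT in each of $t$ slots. Wunder, Flinth and Groß bounded the probability of a relative error $\epsilon$ in the averaged energy by $O(\log(2mk^2)/(\epsilon^2tm))$. We assume independent uniform symbols, such as BPSK or QPSK, on all entries and slots, and take $\epsilon\le1$. We prove that i) this probability is at most $2\exp(-c(\epsilon\sqrt{tm}+\epsilon^2t+\epsilon^2m/k))$, and ii) if $m\le k$ and $m\le n^{1-\alpha}$ for a fixed $\alpha>0$, concentration holds with high probability for all $k$-sparse vectors at once after $O(\epsilon^{-2}kL\min\{1,L/m\})$ slots, where $L=\log(en/k)$. For independently drawn rows, $k\ge2$ and $\epsilon$ below an absolute constant, both the exponent and the number of slots are optimal up to constant factors.

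## 1. Introduction

Compressive random access relies on a few subcarriers retaining the energy of a sparse channel vector. Wunder, Flinth and Groß [1] observed that random data help, even if the subcarriers never change. Let $A\in\mathbb C^{m\times n}$ be a randomly subsampled DFT, let $D_0=I$, and let $D_1,\dots,D_{t-1}$ be random unitary diagonal matrices. Their Theorem 1 states that a fixed $k$-sparse unit vector $x$ satisfies

$$\mathbb P\Big(\Big|\frac1t\sum_{i<t}\|AD_ix\|^2-1\Big|>\epsilon\Big)\le\frac{32\log(2mk^2)+1}{\epsilon^2tm}.\tag{1}$$

The closest later result is in the journal version [2]. Its Lemma 8 gives an exponential bound conditionally on $A$. For entrywise independent symbols, combining it with a coherence estimate yields the tail $Ck^2\exp(-c\min\{\epsilon\sqrt{tm},(\epsilon^2t^2m)^{1/3}\})$. This still concerns a single vector.

Concentration for all sparse vectors is the restricted isometry property (RIP). For $t=1$ and fixed $\epsilon$, Burstein, Iosevich and Krause [3] recently showed that $m\gtrsim k\log(2k)\log(2en/k)$ suffices. Inserting their theorem into the chaos bound of Krahmer, Mendelson and Rauhut [4] through Dudley's integral gives the sufficient condition $t\gtrsim\epsilon^{-2}(k/m)\log^3n$ for $k\ge m$. The row count $k\log^2(en/k)$ is known for matrices with independent subexponential columns [5], including centered self Khatri–Rao products [6]. Those results do not apply directly, since here all columns share the same $m$ frequencies.

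This paper determines the correct order for both questions when the symbols are independent across entries and slots.

* For a fixed vector and $\epsilon\le1$, we obtain the tail exponent $\epsilon\sqrt{tm}+\epsilon^2t+\epsilon^2m/k$, with no dimensional prefactor (Theorem 1).
* Our main result is uniform in $x$. For $m\le k$ and $m\le n^{1-\alpha}$, order $\epsilon^{-2}(k/m)\log^2(en/k)$ slots suffice. If $m<\log(en/k)$, one logarithm is replaced by $m$ (Theorem 2).

Theorems 1 and 3 give matching converses for independent subcarriers, $k\ge2$ and small $\epsilon$. Section 5 treats the pilot slot $D_0=I$ and symbols shared by a block of entries.

The proof of Theorem 2 has two ingredients. The first is a variant of the descent argument of [3]. The second is the new step: columns responsible for a large submatrix norm lie mostly in small sets with short descriptions, so that they are cheap in a chaining argument.

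*Notations.* We write $[n]=\{0,\dots,n-1\}$, with $n\ge2$, and $\|\cdot\|$ for the Euclidean or operator norm. The vector $z_S$ equals $z$ on $S$ and zero elsewhere, and $A_S$ is a column submatrix. For $1\le k\le n$, the set $\Sigma_k$ consists of the $k$-sparse vectors in $\mathbb C^n$ of norm at most one. Put $L_s=\log(en/s)$ and $L=L_k$. Note that $sL_s$ increases on $(0,n]$. A density matrix is positive semidefinite with trace one. *Rounding to mesh $\lambda$* moves real and imaginary parts toward zero to multiples of $\lambda$. The constants $C,c>0$ and those in $\lesssim$ are absolute unless stated otherwise.

## 2. System Model

Let $U_{\omega l}=e^{-2\pi\mathrm i\omega l/n}$ for $\omega,l\in[n]$. The subcarriers $\omega_1,\dots,\omega_m$ are drawn uniformly from $[n]$, either independently or without replacement. The matrix $A=m^{-1/2}(U_{\omega_jl})_{j,l}$ has unit columns $a_l$.

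In slot $i\in[t]$ the channel vector is multiplied by $D_i=\operatorname{diag}(\xi_i)$. The symbols $\xi_{il}$ are independent of each other and of $A$. They are uniform on a closed subgroup of the unit circle that contains $-1$, which covers BPSK, QPSK and uniform phases. The averaged energy is

$$Z(x)=\frac1t\sum_{i\in[t]}\|AD_ix\|^2 .$$

For continuous convex $\varphi$ and real $g$, the expectation $\mathbb E\varphi(\sum_jg(\omega_j))$ without replacement is at most its value for independent draws [7, Theorem 4]. Our upper bounds use the law of the subcarriers only through such expectations. We therefore write the proofs for independent draws.

## 3. Encoding algorithms

The procedures in this section are used in the proofs and are not run by the receiver. Throughout the section $A$ is fixed. Define

$$\|z\|_A=\|A\operatorname{diag}(z)\|=\Big\|\sum_l|z_l|^2a_la_l^*\Big\|^{1/2}.$$

This norm is nondecreasing in each $|z_l|$, and $\|z\|_A\le\|z\|$. Talagrand's functional of a metric space $(T,d)$ is

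$$\gamma_2(T,d)=\inf\sup_{x\in T}\sum_{r\ge0}2^{r/2}d(x,T_r),$$

where the infimum is over sets $T_r\subseteq T$ with $|T_0|=1$ and $|T_r|\le2^{2^r}$. We bound it by counting bits.

**Lemma 1.** *Let $T\subset\mathbb C^n$ be compact, and fix a decoder from binary strings to $\mathbb C^n$. Suppose each $x\in T$ is the limit of a sequence $x_0=0,x_1,\dots$, where $x_j$, for $j\ge1$, is decoded from a nonempty string of length at most $b_j(x)$. Then*

$$\gamma_2(T,\|\cdot\|_A)\lesssim\sup_{x\in T}\sum_{j\ge0}\sqrt{b_{j+1}(x)}\,\|x-x_j\|_A.\tag{2}$$

*Proof.* Let $T_r$ consist of $0$ and the outputs of all nonempty strings shorter than $2^r$. If $j$ is the first index with $b_{j+1}\ge2^r$, then $x_j\in T_r$. If there is no such index, then $x\in T_r$. For each $j$, the weights $2^{r/2}$ with $2^r\le b_{j+1}$ sum to $O(\sqrt{b_{j+1}})$. Finally, moving each point of $T_r$ to a nearest point of $T$ at most doubles the distances. ∎

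We use two standard self-delimiting codes. An $s$-subset of a known set of size at most $M$ costs $O(1+s\log(eM/s))$ bits. A Gaussian-integer vector on at most $d$ known positions, of norm at most $\lambda\sqrt d$, costs $O(d\log(2+\lambda))$ bits.

The first procedure describes the level sets of a spectrum. Its idea, charging the corrections at all amplitudes to one convex potential, is that of [3].

**Lemma 2.** *There are families $\mathcal J_r$, $r\ge0$, of subsets of $[n]$, depending only on $n$ and $r$, with $\log|\mathcal J_r|\lesssim(r+1)L_1$ and the following property. For $z\in\Sigma_s$ and $f=Uz$ there are sets $J_h\in\mathcal J_{r_h}$, $0\le h\le\log_4s$, such that*

$$\{|f|\ge2^h\}\subseteq J_h\subseteq\{|f|\ge2^{h-1}\},\qquad\sum_h4^h(r_h+1)\lesssim sL_s .$$

*Proof.* Take the conjugate exponents $p=1+1/L_s$ and $q=1+L_s$. Maintain a list of pairs $(\omega,\zeta)$, initially empty. Let $v$ be the unique vector of least $\ell_p$ norm with $|(Uv)_\omega-\zeta|\le1/16$ for all listed pairs.

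Process the levels $h$ in decreasing order. While some $\omega$ has $|(Uv)_\omega-f_\omega|>2^h/4$, append $(\omega,\zeta)$, where $\zeta\in\frac1{16}\mathbb Z[\mathrm i]$ is nearest to $f_\omega$. The vector $z$ always satisfies the constraints, so $\|v\|_p^2\le\|z\|_p^2\le s^{1-2/q}$.

An update $v\to v'$ changes $(Uv)_\omega$ by at least $2^h/8$. By Hölder's inequality, $\|v-v'\|_p\ge2^hn^{-1/q}/8$. For $1<p\le2$, uniform convexity [8] states that

$$\Big\|\frac{v+v'}2\Big\|_p^2+(p-1)\Big\|\frac{v-v'}2\Big\|_p^2\le\frac{\|v\|_p^2+\|v'\|_p^2}2 .$$

The midpoint satisfies the old constraints, so its norm is at least $\|v\|_p$. Hence the update raises $\|v\|_p^2$ by at least $4^h/(128L_sn^{2/q})$. Since $(n/s)^{1/q}\le e$, the numbers $d_h$ of updates at level $h$ obey $\sum_h4^hd_h\le128e^2sL_s$. In particular the procedure terminates.

At the end of level $h$ put $J_h=\{|Uv|\ge\frac34\,2^h\}$. The inclusions follow from the stopping rule. The list then has length $r_h=\sum_{g\ge h}d_g$, and geometric summation gives the bound on $\sum_h4^h(r_h+1)$. The set $J_h$ is determined by $s$, $h$ and the list. As $|f|\le\sqrt n$, each pair has $O(n^2)$ possible values. So we can let $\mathcal J_r$ consist of the empty set and all sets arising from lists of length $r$. ∎

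The second procedure finds the columns that make $\|z\|_A$ large. Its telescoping step follows van Handel's interpolation method [9].

**Lemma 3.** *Let $\|z\|\le1$ and $\tau>0$. There are $m\times m$ density matrices $\rho_h$ such that the sets $E_h=\{l:a_l^*\rho_ha_l\ge2^{-h}\tau\}$ satisfy*

$$\sum_{h\ge0}2^h\|z_{E_h^c}\|_A^2\le2\tau .$$

*Proof.* For $h\ge-1$, $\lambda\in[0,1]^n$ and a density matrix $\rho$, let

$$F_h(\lambda,\rho)=\sum_l|z_l|^2\big(\lambda_l+(1-\lambda_l)2^h\tau^{-1}a_l^*\rho a_l\big).$$

This function is affine in each variable, and both domains are compact and convex. By the minimax theorem it has a saddle point $(\lambda^h,\rho_h)$, with value $g_h=\min_\lambda\max_\rho F_h\in[0,1]$. Put $N_h=\|\sum_l(1-\lambda^h_l)|z_l|^2a_la_l^*\|$. Then $g_h=\sum_l\lambda_l^h|z_l|^2+2^hN_h/\tau$, and for $h\ge0$,

$$g_{h-1}\le\max_\rho F_{h-1}(\lambda^h,\rho)=g_h-2^{h-1}N_h/\tau .$$

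Summation gives $\sum_{h\ge0}2^hN_h\le2\tau$. Since $\lambda^h$ minimizes $F_h(\cdot,\rho_h)$, we have $\lambda_l^h|z_l|^2=0$ outside $E_h$. Thus $\|z_{E_h^c}\|_A^2\le N_h$. ∎

A density matrix is too expensive to encode. We replace it by a few vectors from

$$\mathcal Y=\{y\in m^{-1/2}\mathbb Z[\mathrm i]^m:\|y\|\le3\},$$

each of which costs $O(m)$ bits.

**Lemma 4.** *Let $\rho$ be a density matrix, $\sigma\ge8/m$, $E=\{l:a_l^*\rho a_l\ge\sigma\}$ and $\|z\|\le1$. For every integer $R\ge1$ there are $y_1,\dots,y_R\in\mathcal Y$ such that the set $K=\bigcup_r\{l:|a_l^*y_r|^2\ge\sigma/8\}$ satisfies $\|z_{E\setminus K}\|^2\le e^{-R/24}$.*

*Proof.* Take a spectral decomposition $\rho=\sum_j\mu_ju_ju_j^*$ and form the unit vector $y'=\sum_j\pm\sqrt{\mu_j}\,u_j$ with independent signs. The variable $|a_l^*y'|^2$ has mean $a_l^*\rho a_l$, and its second moment is at most three times its squared mean. For $l\in E$, the Paley–Zygmund inequality gives $|a_l^*y'|^2\ge\sigma/2$ with probability at least $1/12$.

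Move each real coordinate of $y'$, independently and without bias, to an adjacent multiple of $m^{-1/2}$. The result $y$ has norm at most $1+\sqrt2$, so $y\in\mathcal Y$. Given $y'$, we have $\mathbb E|a_l^*(y-y')|^2\le1/(2m)\le\sigma/16$. Hence $|a_l^*(y-y')|^2\le\sigma/8$ with conditional probability at least $1/2$.

Therefore $|a_l^*y|^2\ge\sigma/8$ with probability at least $1/24$. With $R$ independent copies of $y$ we get $\mathbb E\|z_{E\setminus K}\|^2\le e^{-R/24}$, so a suitable choice exists. ∎

## 4. Performance analysis

### 4.1. Figures of merit

*Deviation probability.* For a channel fixed in advance we consider

$$P_k(\epsilon)=\sup_{x\in\Sigma_k}\mathbb P\big(|Z(x)-\|x\|^2|>\epsilon\big).$$

*Uniform distortion.* For a channel that may depend on the subcarriers and symbols we consider

$$\delta_k=\sup_{x\in\Sigma_k}\big|Z(x)-\|x\|^2\big| .$$

This is the restricted isometry constant of the $tm\times n$ matrix $\Phi$ obtained by stacking the blocks $t^{-1/2}AD_i$. The critical number of slots will be

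$$t_*=kL\min\{1,L/m\}.$$

### 4.2. Fixed-channel analysis

**Theorem 1.** *Let $0<\epsilon\le1$ and $\mathcal E=\epsilon\sqrt{tm}+\epsilon^2t+\epsilon^2m/k$. Then*

$$P_k(\epsilon)\le2e^{-c\mathcal E}.$$

*If the subcarriers are independent, $k\ge2$ and $\epsilon\le1/8$, then also $P_k(\epsilon)\ge ce^{-C\mathcal E}$.*

The last two terms of $\mathcal E$ come from averaging over time alone and over frequency alone. The first is their joint effect. It shows that $tm\gtrsim\epsilon^{-2}\log^2(2/\beta)$ gives failure probability at most $\beta$ at every sparsity, whereas (1) needs $tm$ to grow at least like $1/\beta$. The truncation in the proof adapts the flattening idea of Ailon and Chazelle [10].

*Proof of the upper bound.* Let $\|x\|=1$. It suffices to prove a bound $Ce^{-cw}$ for each of the three terms $w$ of $\mathcal E$, since decreasing $c$ reduces the prefactor to 2. Write

$$Z=\frac1m\sum_jY(\omega_j),\qquad Y(\omega)=\frac1t\sum_i|(UD_ix)_\omega|^2 .$$

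For every choice of symbols, $0\le Y\le k$, and $Y$ has average one over $[n]$. Bernstein's inequality in the subcarriers gives the term $\epsilon^2m/k$.

For fixed $\omega$, the variables $|(UD_ix)_\omega|^2$ are independent, with mean one and subexponential norm $O(1)$. Bernstein's inequality in the symbols gives

$$\mathbb P(|Y(\omega)-1|>u)\le2e^{-ct\min\{u^2,u\}}.\tag{3}$$

Given $A$, the variables $\|AD_ix\|^2$ have the same three properties, by the triangle inequality. This gives the term $\epsilon^2t$.

Now let $w=\epsilon\sqrt{tm}$, which we may assume exceeds a large constant. Suppose first that $w\le2t$. Given the symbols, the variables $Y(\omega_j)-1$ are independent and centered. For $2\le p\le t$, symmetrization, Khintchine's inequality and (3) yield

$$(\mathbb E|Z-1|^p)^{1/p}\le C\sqrt{p/m}\,(\mathbb E|Y(\omega_1)-1|^p)^{1/p}\le C_0\,p/\sqrt{tm},$$

with $C_0\ge1$. Markov's inequality with $p=w/(eC_0)$ gives the bound $e^{-p}$.

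If $w>2t$, put $M=w/t$ and split $Y=\min\{Y,M\}+W$. Center both parts at their averages over $[n]$, which add up to one. The first part is bounded by $M$ and has conditional variance at most $M$. Its sample mean therefore deviates by more than $\epsilon/2$ with probability at most $2e^{-c\epsilon^2m/M}=2e^{-cw}$.

Integrating (3) gives $\mathbb EW(\omega_1)^2\lesssim t^{-2}e^{-cw}$. By Chebyshev's inequality, applied conditionally on the symbols, the sample mean of $W$ deviates by more than $\epsilon/2$ with probability at most $Ce^{-cw}/(\epsilon^2mt^2)\le Ce^{-cw}$. ∎

*Proof of the lower bound.* We change the measure. Put $\eta=\max\{8\epsilon,(tm)^{-1/2}\}\le1$. Choose $a,b\in(0,1]$ and an integer $2\le r\le k$ as follows.

* If $\eta^2m>t$, take $a=1$, $b=\eta$ and $r=\min\{k,\lceil\eta\sqrt{m/t}\rceil\}$.
* If $\eta^2t>m$, take $a=\eta$, $b=1$ and $r=2$.
* Otherwise take $a^2=\eta\sqrt{m/t}$, $b^2=\eta\sqrt{t/m}$ and $r=2$.

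In each case,

$$ab=\eta,\qquad a^2t\ge1,\qquad b^2m/r\ge\tfrac12,\qquad a^2rt+b^2m/r\lesssim1+\mathcal E.\tag{4}$$

For $x=r^{-1/2}\mathbf 1_{[r]}$ we have

$$Z-1=\frac1{tm}\sum_{i,j}H(\xi_i,\omega_j),\qquad H(\xi,\omega)=\frac1r\Big|\sum_{l<r}\xi_lU_{\omega l}\Big|^2-1 .$$

The kernel $H$ has mean zero in each variable separately. Moreover $|H|\le r$, and $\mathbb E_\omega H^2\le r$ for every $\xi$.

Let $\mathcal G=\{\xi:|\arg\xi_l|\le\pi/12\text{ for all }l<r\}$ and $J=\{\omega\in[n]:\omega\le n/(24r)\}$. These sets have probabilities at least $24^{-r}$ and $1/(24r)$. On $\mathcal G\times J$ all summands have phase at most $\pi/6$ in modulus, so $H\ge3r/4-1\ge r/4$.

Define a product law $\mathbb P'$ as follows. Each $\xi_i$ is drawn conditionally on $\mathcal G$ with probability $a$, and each $\omega_j$ conditionally on $J$ with probability $b/r$. Otherwise the original laws are used. Since $a=1$ or $r=2$, (4) gives

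$$\mathbb E\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2\le(1+a^224^r)^t(1+24b^2/r)^m\le e^{C(1+\mathcal E)}.\tag{5}$$

Under $\mathbb P'$, the mean of $Z-1$ is $\mu\ge\eta/4\ge2\epsilon$, and each $\omega_j$ has density at most 25 relative to the uniform law. Also $|\mathbb E'_\omega H|\le b$ and $\mathbb E'_\xi H=a\,\mathbb E_\xi[H\mid\mathcal G]$. Sorting pairs of summands by their shared indices, and then using (4), we find

$$\mathbb E'(Z-1)^2\le\mu^2+\frac{b^2}t+\frac{25a^2r}m+\frac{25r}{tm}\le\mu^2+101\eta^2\lesssim\mu^2 .$$

The Paley–Zygmund inequality gives $\mathbb P'(Z-1>\epsilon)\ge c$. Cauchy–Schwarz and (5) finish the proof. ∎

### 4.3. Uniform analysis

**Theorem 2.** *Fix $0<\alpha<1$ and $\nu\ge1$. Let $m\le n^{1-\alpha}$, $m\le k\le n$ and $0<\epsilon\le1$. If $t\ge C_{\alpha,\nu}\,\epsilon^{-2}t_*$, then*

$$\mathbb P(\delta_k>\epsilon)\le n^{-\nu}+2e^{-c\epsilon^2t}.$$

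Thus $tm\gtrsim\epsilon^{-2}k\log^2(en/k)$ measurements suffice, although a single slot is not even injective on $\Sigma_k$ when $k>m$. A union bound based on Theorem 1 would need $\mathcal E\gtrsim kL$. For $k\ge m$ this asks for order $\epsilon^{-2}kL$ slots, with no gain from the bandwidth $m$.

In this subsection we assume the hypotheses of Theorem 2, and $C$ and $\lesssim$ may depend on $\alpha$ and $\nu$.

**Lemma 5.** *There is $C_1=C_1(\alpha,\nu)\ge1$ such that, with probability at least $1-n^{-\nu}$,*

$$\|z\|_A^2\lesssim\|z\|_\infty^2+\frac{L^2}m\|z\|^2+\frac{\sqrt k}m\|z\|_\infty\|z\|\qquad\text{for all }z\in\mathbb C^n,\tag{6}$$

$$\Big|\Big\{l:|a_l^*y|^2\ge\frac{C_1L^2}{mw}\Big\}\Big|\le ke^w\qquad\text{for all }\|y\|\le3,\ 1\le w\le L.\tag{7}$$

*Proof.* Let $N(J)=|\{j:\omega_j\in J\}|$ and $\theta_s=1+\log_+(s/m)$. Then $\mathbb Ee^{\theta_sN(J)}\le\exp(e\max\{m,s\}|J|/n)$. By Markov's inequality and a union bound, with probability at least $1-n^{-\nu}$,

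$$\theta_sN(J)\le e\max\{m,s\}\,|J|/n+C(r+1)L_1$$

for all $1\le s\le n$, $r\ge0$ and $J\in\mathcal J_r$. We work on this event.

Apply Lemma 2 to $z\in\Sigma_s$. As $|f|\le\sqrt s$, the first inclusion gives $|f|^2\le1+\sum_h4^{h+1}\mathbf 1_{J_h}$. The second inclusion and Parseval's identity give $\sum_h4^h|J_h|/n\le16/3$. Hence

$$m\|Az\|^2\le m+\sum_h4^{h+1}N(J_h)\lesssim m+\frac{\max\{m,s\}+sL_sL_1}{\theta_s}.$$

Consequently every set $S$ of size $s\ge1$ satisfies

$$\|A_S\|^2\lesssim1+\frac{sL_sL_1}{m\theta_s}.\tag{8}$$

We have $L_s\theta_s\ge L_m\ge\alpha L_1$ and $L_s\le L+\log_+(k/s)$. So (8) implies

$$\|A_S\|^2\lesssim1+\frac{sL_s^2}m\lesssim1+\frac{sL^2+\sqrt{sk}}m .$$

With $S_u=\{l:|z_l|^2>u\}$, write $\sum_l|z_l|^2a_la_l^*=\int_0^{\|z\|_\infty^2}A_{S_u}A_{S_u}^*\,du$. Now (6) follows from $\int|S_u|\,du=\|z\|^2$ and Cauchy–Schwarz.

Suppose that the set $S$ in (7) has size $s>ke^w$. Then $L_s\le L$ and

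$$\theta_s\ge w+\log(k/m)\ge\frac wL\,L_m\ge\frac{\alpha wL_1}L .$$

Since $sL^2/(mw)\ge1$, (8) gives $\|A_S\|^2\lesssim sL^2/(mw)$. But $9\|A_S\|^2\ge\|A_S^*y\|^2\ge C_1sL^2/(mw)$. This is a contradiction for large $C_1$. ∎

**Lemma 6.** *If (6) and (7) hold, then $\gamma_2(\Sigma_k,\|\cdot\|_A)^2\lesssim t_*$.*

*Proof.* Encoding the support and rounding to mesh $2^{-j}k^{-1/2}$ costs $O(kL+kj)$ bits and leaves an error $O(2^{-j})$. Lemma 1 thus gives $\gamma_2^2\lesssim kL$. It remains to show that $\gamma_2\lesssim\Gamma:=L\sqrt{k/m}$. Fix $x\in\Sigma_k$. We build its approximating sequence in two stages. The decoder knows $A$ but does not depend on $x$.

*Stage 1: the largest entries.* Let $k_0=\lfloor k/L\rfloor$. If $k_0=0$, skip this stage and put $x'=0$. Otherwise $k_0L_{k_0}\le(k/L)(L+\log L)\le2k$.

Let $x_s^*$ be the $s$-th largest modulus of an entry of $x$. Let $x^{(s)}$ consist of the $s$ largest entries, rounded to mesh $n^{-1/2}$. For $s\ge1$ it costs $O(sL_s)$ bits. Use the approximants $x^{(\min\{2^j-1,k_0\})}$, $j=0,1,\dots$, until $x'=x^{(k_0)}$ is reached.

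For $s=2^j\le k_0$, the residual $x-x^{(s-1)}$ has norm at most one. Its entries are at most $x_s^*+\sqrt{2/n}\lesssim s^{-1/2}$ in modulus. By (6) and $n^{-1/2}\le L/\sqrt m$, this stage contributes to (2) at most a constant times

$$\sum_{s=2^j\le k_0}\sqrt{sL_s}\Big(x_s^*+\frac L{\sqrt m}+\frac{(k/s)^{1/4}}{\sqrt m}\Big).$$

We bound the three parts separately.

* There are $O(L_1)$ terms, and $\sum_{s=2^j}s(x_s^*)^2\le2$. By Cauchy–Schwarz the first part is $O(L_1)$. Moreover $\alpha L_1\le L+\log(k/m)\le2\Gamma$.
* Since $L_s\le L_{k_0}\log(ek_0/s)$, we have $\sum\sqrt{sL_s}\lesssim\sqrt k$. So the second part is $O(\Gamma)$.
* The third part equals $\sqrt{k/m}\sum\sqrt{L_s}\,(s/k)^{1/4}\lesssim\sqrt{kL/m}\le\Gamma$.

*Stage 2: the remainder.* The vector $z=x-x'$ lies in $\Sigma_k$ and satisfies $\|z\|_\infty^2\le2L/k$. Apply Lemma 3 with $\tau=8C_1L^2/m$. For $h\ge0$ with $2^h\le L$, apply Lemma 4 to $\rho_h$ with $\sigma=2^{-h}\tau\ge8/m$ and $R=72(h+1)$. By (7), the resulting set $K_h$ satisfies

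$$|K_h|\le72(h+1)ke^{2^h},\qquad\|z_{E_h\setminus K_h}\|\le4^{-h}.\tag{9}$$

For $2^h>L$ put $K_h=[n]$, which obeys the same size bound.

Let $V_{-1}=\emptyset$, $V_h=\operatorname{supp}z\cap(K_0\cup\dots\cup K_h)$ and $s_h=|V_h\setminus V_{h-1}|$. Then $\sum_hs_h\le k$. Let $z^{(h)}$ be $z_{V_h}$ rounded to mesh $2^{-h}k^{-1/2}$. Continue the sequence with $x'+z^{(h)}$, $h\ge0$, which converges to $x$. To encode $x'+z^{(h)}$, send:

* the vector $x'$ and the index $h$, in $O(k+h)$ bits;
* for each $g\le h$, the vectors defining $K_g$, in $O(m(g+1))$ bits;
* for each $g\le h$, the subset $V_g\setminus V_{g-1}$ of $K_g$, in $O(k+2^gs_g)$ bits, by (9) and $s\log(ek/s)\le k$;
* the rounded values, in $O(k(h+1))$ bits.

As $m\le k$, the total length $B_h$ obeys

$$B_h\lesssim k(h+1)^2+\sum_{g\le h}2^gs_g,\qquad\text{and so}\qquad\sum_{h\ge0}2^{-h}B_h\lesssim k.\tag{10}$$

Put $\Delta_{-1}=\|z\|_A$ and $\Delta_h=\|z-z^{(h)}\|_A$. By (6), $\Delta_{-1}^2\lesssim L^2/m$, and the rounding error satisfies $\|z_{V_h}-z^{(h)}\|_A^2\lesssim4^{-h}L^2/m$. For $2^h>L$ there is no other error. For $2^h\le L$, the omitted entries lie in $E_h^c\cup(E_h\setminus K_h)$, and (6) and (9) give

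$$\|z_{E_h\setminus K_h}\|_A^2\lesssim\frac Lm+4^{-h}\frac{L^2}m .$$

Together with Lemma 3 and $\sum_{2^h\le L}2^h\le2L$, these estimates yield

$$\sum_{h\ge-1}2^h\Delta_h^2\lesssim L^2/m.\tag{11}$$

By Cauchy–Schwarz, (10) and (11), this stage contributes $\sum_{h\ge-1}\sqrt{B_{h+1}}\,\Delta_h\lesssim\Gamma$ to (2). ∎

*Proof of Theorem 2.* We use [4, Theorem 1.4], which reads as follows. Let $\mathcal V=-\mathcal V$ be a set of complex matrices with Frobenius radius $d_F$, operator radius $d$, and $\gamma=\gamma_2(\mathcal V,\|\cdot\|)$. For a vector $\varepsilon$ of independent uniform signs and $u>0$,

$$\mathbb P\Big(\sup_{V\in\mathcal V}\big|\|V\varepsilon\|^2-\|V\|_F^2\big|\ge C\gamma(\gamma+d_F)+u\Big)\le2\exp\Big(-c\min\Big\{\frac{u^2}{d^2(\gamma+d_F)^2},\frac u{d^2}\Big\}\Big),\tag{12}$$

with absolute constants.

Multiplying all symbols by independent signs $\varepsilon_{il}$ does not change their law. Condition on the original symbols and on a matrix $A$ satisfying (6) and (7). The averaged energy becomes $\|V_x\varepsilon\|^2$, where $V_x$ is block diagonal with blocks $t^{-1/2}A\operatorname{diag}(x)D_i$.

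We have $\|V_x\|_F=\|x\|$ and $\|V_x-V_y\|=t^{-1/2}\|x-y\|_A$. So $\mathcal V=\{V_x:x\in\Sigma_k\}$ has $d_F=1$, $d\le t^{-1/2}$ and, by Lemma 6, $\gamma\lesssim\sqrt{t_*/t}$. For large $C_{\alpha,\nu}$ we get $\gamma\le1$ and $C\gamma(\gamma+1)\le\epsilon/2$. Take $u=\epsilon/2$ in (12) and add the failure probability from Lemma 5. ∎

### 4.4. Converse analysis

**Theorem 3.** *Let the subcarriers be independent and $\max\{2,m\}\le k\le n$. For every $t\ge1$,*

$$\mathbb P\Big(\delta_k\ge c\min\big\{1,\sqrt{t_*/t}\big\}\Big)\ge c .$$

For $\epsilon<c$, fewer than $c^2\epsilon^{-2}t_*$ slots therefore leave a constant failure probability. The squared logarithm appears because two columns can be unusually correlated in frequency and in time at once. We detect such pairs with classical Riesz products.

*Proof.* The Gram matrix $G=\Phi^*\Phi$ has unit diagonal, and

$$G_{0l}=\Big(\frac1m\sum_jU_{\omega_jl}\Big)\Big(\frac1t\sum_i\eta_{il}\Big),\qquad\eta_{il}=\bar\xi_{i0}\xi_{il}.$$

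The $\eta_{il}$ with $l\ne0$ are independent uniform symbols. The norm of a matrix is at least that of any of its rows. Hence $\delta_k^2\ge\sum_{l\in S}|G_{0l}|^2$ for every set $S$ of at most $k-1$ nonzero indices.

Let $\theta^2=\min\{1,L/(2m)\}$ and $\vartheta^2=\min\{1,L/(2t)\}$, with $\theta,\vartheta>0$. For $l\ne0$ define the probability density

$$R_l=\prod_j(1+\theta\operatorname{Re}U_{\omega_jl})\prod_i(1+\vartheta\operatorname{Re}\eta_{il}).$$

Under the law $\mathbb P_l$ with this density, the $m+t$ variables in the product remain independent. Under the original law, each such variable $\chi$ has $\mathbb E\chi=0$ and $\mathbb E\chi^2\in\{0,1\}$. Its new mean therefore lies in $[\theta/2,\theta]$ or $[\vartheta/2,\vartheta]$, respectively. Thus

$$\mathbb E_lG_{0l}\ge\theta\vartheta/4,\qquad\mathbb E_l|G_{0l}|^2\le(\theta^2+1/m)(\vartheta^2+1/t)\le9\theta^2\vartheta^2 .$$

Call $l$ *large* if $|G_{0l}|\ge\theta\vartheta/8$. By the Paley–Zygmund inequality, $\mathbb P_l(l\text{ is large})\ge1/576$.

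Choose $k-1$ disjoint groups of nonzero indices, each of size $N=\lfloor n/k\rfloor\ge n/(2k)$. Let $\bar R$ be the average of $R_l$ over one group. Orthogonality gives $\mathbb ER_lR_{l'}=1$ unless $l'\equiv\pm l\pmod n$. In all cases $\mathbb ER_lR_{l'}\le e^{\theta^2m+\vartheta^2t}\le en/k$. So $\mathbb E\bar R^2\le1+4e<12$.

If $\mathcal S$ is the event that the group contains a large index, then

$$1/576\le\mathbb E[\bar R\,\mathbf 1_{\mathcal S}]\le\sqrt{12\,\mathbb P(\mathcal S)}.$$

Hence $\mathbb P(\mathcal S)\ge c_0$ for an absolute $c_0>0$. The fraction of groups containing a large index lies in $[0,1]$ and has mean at least $c_0$. It is therefore at least $c_0/2$ with probability at least $c_0/2$. On that event,

$$\delta_k^2\gtrsim k\min\{1,L/m\}\min\{1,L/t\}.$$

The right side equals $t_*/t$ if $t\ge L$. Otherwise it is at least one, because $k\ge m$. ∎

## 5. Evaluations

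*The simulated regime.* The simulations in [1] use $m\le k<2m$. For these dimensions and $m\le n^{1-\alpha}$, the quantity $t_*$ has order $\min\{m,\log n\}\log n$. In our model, $O(\epsilon^{-2}\log^2n)$ slots then give concentration for all $k$-sparse channels at once.

*A pilot slot.* Write $D_ix=(D_iD_0^*)(D_0x)$. The matrices $D_iD_0^*$, $i\ge1$, again have independent uniform symbols, and $D_0$ maps $\Sigma_k$ onto itself. So $\delta_k$ has the same law when $D_0=I$, and Theorems 2 and 3 hold unchanged.

For a fixed unit vector, a pilot slot contributes $(\|Ax\|^2-1)/t$ to $Z-1$, which is at most $k/t$ in modulus. Applying Theorem 1 to the other slots shows that its upper bound persists for $t\ge2k/\epsilon$.

Some restriction is needed here, and also in (1). Take $t=1$, an even $k$ dividing $n$, and $m=k/2$. The spectrum of a Dirac comb $x$ with $k$ teeth occupies a fraction $1/k$ of the subcarriers, so $Ax=0$ with probability at least $1/2$.

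*Shared symbols.* In the system model of [1], all taps of one user carry the same symbol. With one active user, $Z(x)=\|Ax\|^2$ for every $t$. The appropriate center is therefore $\sum_b\|Ax_{[b]}\|^2$, where $x_{[b]}$ is the restriction of $x$ to block $b$.

Consider vectors in the unit ball with at most $k_u$ active blocks, each $k_s$-sparse, and put $k=k_uk_s$. Assume $m\le k\le n$, $m\le n^{1-\alpha}$, $0<\epsilon\le1$ and $t\ge C_{\alpha,\nu}k_s^2\epsilon^{-2}t_*$. Then, with probability at least $1-n^{-\nu}-2e^{-c\epsilon^2t/k_s^2}$, all these vectors satisfy

$$\Big|Z(x)-\sum_b\|Ax_{[b]}\|^2\Big|\le\epsilon .$$

To see this, replace $A\operatorname{diag}(x)$ in the proof of Theorem 2 by the matrix $M_x$ with columns $Ax_{[b]}$. We have $\|M_x\|_F^2\le k_s$. A difference $x-y$ has at most $2k_s$ nonzero entries per block, so $\|M_x-M_y\|\le\sqrt{2k_s}\,\|x-y\|_A$. Passing to a compact subset of $\Sigma_k$ at most doubles $\gamma_2$. The bounds on $d_F$, $d$ and $\gamma$ in (12) thus grow by a factor $O(\sqrt{k_s})$, which proves the claim. We do not claim that the dependence on $k_s$ is optimal.

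## 6. Conclusion

For entrywise independent symbols, the polynomial tail of [1] improves to an exponential one. When $m\le k$ and $m\le n^{1-\alpha}$, concentration becomes uniform over all $k$-sparse channels after order $\epsilon^{-2}t_*$ slots. Both orders are optimal for independent subcarriers, $k\ge2$ and small $\epsilon$. The sharp uniform threshold for $k<m$, which includes the single-slot Fourier RIP problem, is not determined here.
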